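\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the joint local limit law of Chatterjee's and Spearman's correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang proved that Chatterjee's and Spearman's correlations of independent variables converge jointly to independent normal variables, and later included Chatterjee's correlation in the reverse direction. We strengthen these weak limits to a local limit theorem. Every point probability of the three coefficients is determined with relative error $O(1/n)$, uniformly on a fixed neighborhood of the origin, where the probabilities can be exponentially small. The error order is optimal. It follows that the joint law of Chatterjee's and Spearman's correlations is at total variation distance $6/(\pi\sqrt{10en})+O(1/n)$ from the product of its marginals. At standardized levels $x$ for Spearman's and $y$ for Chatterjee's correlation, with $1\le x,y=o(\sqrt n)$, the joint tail factorizes if and only if $x^2y=o(\sqrt n)$. The two directed Chatterjee correlations factorize throughout that range. We also obtain the leading p-value bias of the Chatterjee--Spearman test.
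\end{abstract}

\section{Introduction}
Rank correlations are convenient for testing independence because their null distributions do not depend on the marginal laws. These distributions are usually replaced by normal limits. When thousands of hypotheses are tested at once, the relevant p-values are very small, and a weak limit says nothing about their relative accuracy.

Let $(X_i,Y_i)_{i=1,\dots,n}$ be an i.i.d.\ sample of two continuous variables $X$ and $Y$. Sort the pairs by $X$, and let $\sigma(i)$ be the rank of the $Y$-value in the $i$th pair. Put
$$A=\sum_{i=1}^n i\sigma(i),\qquad B=\sum_{i=1}^{n-1}|\sigma(i+1)-\sigma(i)|,\qquad B'=\sum_{a=1}^{n-1}|\sigma^{-1}(a+1)-\sigma^{-1}(a)|.$$
Spearman's correlation and Chatterjee's correlations \cite{chatterjee}, $\xi_n=\xi_n(X,Y)$ and $\xi_n'=\xi_n(Y,X)$, are
$$S_n=\frac{12A}{n(n^2-1)}-\frac{3(n+1)}{n-1},\qquad \xi_n=1-\frac{3B}{n^2-1},\qquad \xi_n'=1-\frac{3B'}{n^2-1}.$$

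Chatterjee's test is consistent against all alternatives, but has low local power against smooth ones \cite{shi}. Zhang (2023) \cite{zhang} therefore combined it with Spearman's test. The main theorem of that paper states that, under independence, $\sqrt n(S_n,\sqrt{5/2}\,\xi_n)$ converges to a standard normal vector. Zhang (2024) \cite{zhangext} added $\xi_n'$ as a third independent coordinate, and allowed Kendall's correlation $\tau_n$ or the quadrant correlation $Q_n$ in place of $S_n$. These results are stated without rates.

The finer results that we know of concern one statistic at a time. Edgeworth expansions and Cram\'er-type theorems for linear rank statistics are classical \cite{schneller,seoh}. The Laplace transform of statistics like $S_n$ is studied in \cite{mukherjee,pal,tripathi}. The normal limit of $B$ is due to Chao et al.\ (1993) \cite{chao}. Recently, Liu, Shao \& Xu (2026) \cite{lsx} proved that $P(\sqrt{5n/2}\,\xi_n>x)/\{1-\Phi(x)\}=1+O((1+x^3)/\sqrt n)$ for $0\le x\le n^{1/6}$. This leaves two questions about the joint law.
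\begin{itemize}
\item[(1)] Can the individual probabilities of $(S_n,\xi_n,\xi_n')$ be approximated with small relative error, even far in the tails?
\item[(2)] How strong is the asymptotic independence, and where does it fail?
\end{itemize}
We answer the first question on a fixed neighborhood of the origin, that is, up to order $\sqrt n$ standard deviations. For the second, we find the exact rate in total variation and a necessary and sufficient condition for independence of the tails.

Section 2 proves the local limit theorem, and Section 3 treats the second question. Section 4 applies the results to the combined test. Section 5 discusses what remains open. The longer proofs are collected in the Appendix.

\section{Local joint distribution under independence}
From now on $X$ and $Y$ are independent, so $\sigma$ is a uniform permutation of $[n]=\{1,\dots,n\}$. Set
$$\gamma=\sqrt{5/2},\qquad V=(S_n,\gamma\xi_n,\gamma\xi_n'),\qquad W=\sqrt n\,V,\qquad T=nV.$$
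The vector $V$ is bounded and centered. It lies in the shifted lattice $\mathcal L_n$ obtained by letting $(A,B,B')$ range over $\mathbb Z^3$, whose meshes are
$$h_1=\frac{12}{n(n^2-1)},\qquad h_2=h_3=\frac{3\gamma}{n^2-1}.$$
We write $\phi$ for the standard normal density in any dimension, $\bar\Phi=1-\Phi$, and $(n)_k=n(n-1)\cdots(n-k+1)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

Our first step is to show that $Ee^{z\cdot T}$ has no zeros in a fixed complex ball. A \emph{matching} $M$ is a set of (position, value) pairs contained in the graph of some permutation. Let $\one_M$ indicate that the graph of $\sigma$ contains $M$, and let $p(M)=E\one_M=1/(n)_{|M|}$. A function $f(\sigma)$ has \emph{depth} at most $d$ if it can be evaluated with at most $d$ adaptive queries, each asking for some $\sigma(i)$ or some $\sigma^{-1}(a)$. The possible answers partition the permutations into events $\{\one_L=1\}$, $|L|\le d$, on which $f$ is constant. For complex $f$, define
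$$\|f\|_*=\inf\Big\{\sum_l 2^{d_l}\|f_l\|_\infty:\ f=\sum_l f_l,\ f_l\text{ has depth at most }d_l\Big\}.$$
This norm is submultiplicative, so $\|e^f-1\|_*\le e^{\|f\|_*}-1$. Let $\sigma^{ab}$ be $\sigma$ with the values $a$ and $b$ exchanged.

The following lemma adapts the induction of Barvinok \& Sober\'on \cite{barvinok}. Their theorem concerns interactions along a fixed graph, which covers $B$ alone. Adaptive queries let us treat $B$ and $B'$ together.

\begin{Lem}
Let $H$ be a complex function with $\|H(\sigma^{ab})-H(\sigma)\|_*\le\log(3/2)$ for all $a\ne b$. Then $Ee^H\ne0$, and $\langle f\rangle_H=E[fe^H]/Ee^H$ satisfies
$$|\langle\one_M\rangle_H|\le2^{|M|}p(M),\qquad |\langle f\rangle_H|\le\|f\|_*$$
for every matching $M$ and every function $f$.
\end{Lem}
\begin{proof}
Put $Z_M=E[\one_Me^H]$. We prove by induction on $m=n-|M|$ that $Z_M\ne0$ and $|Z_N|\le(2/m)|Z_M|$ for every matching $N=M\cup\{(i,a)\}$ with one more pair. The case $m=0$ is clear.

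Let $m\ge1$ and fix such an $N$. Iterating the induction hypothesis gives
\begin{equation}\label{iter}
|Z_{N'}|\le2^{|N'|-|N|}\frac{p(N')}{p(N)}|Z_N|\qquad\text{for all }N'\supseteq N.
\end{equation}
If $f$ has depth at most $d$, apply this to $N'=N\cup L$ for each answer set $L$ compatible with $N$. The ratios $p(N')/p(N)$ sum to one, so $|E[f\one_Ne^H]|\le2^d\|f\|_\infty|Z_N|$. Hence, for every $f$,
\begin{equation}\label{norm}
|E[f\one_Ne^H]|\le\|f\|_*|Z_N|.
\end{equation}
For any other value $b$ not used by $M$, the bijection $\sigma\mapsto\sigma^{ab}$ now yields
$$|Z_{M\cup\{(i,b)\}}-Z_N|=\big|E[(e^{H(\sigma^{ab})-H(\sigma)}-1)\one_Ne^H]\big|\le|Z_N|/2.$$
Summing over $b$ gives $|Z_M|\ge m|Z_N|/2>0$, which completes the induction. The two stated bounds are \eqref{iter} and \eqref{norm} with $N=\emptyset$.
\end{proof}

Exchanging two values changes $A$ by at most $n^2$ and each of $B,B'$ by at most $4n$, and these changes have depth at most $10$. Thus $\|T_j(\sigma^{ab})-T_j(\sigma)\|_*\le C$. Also $\|T_j\|_*\le Cn$, because $T_j$ is a sum of $O(n)$ bounded functions of depth at most two. By Lemma 1,
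$$K_n(z)=\log Ee^{z\cdot T}$$
is holomorphic on a fixed ball around $0\in\mathbb C^3$, and $|\partial_jK_n|=|\langle T_j\rangle_{z\cdot T}|\le Cn$ there. Since $ET=0$, we get $|K_n(z)|\le Cn|z|^2$. As $V$ is bounded, Chernoff's inequality gives
\begin{equation}\label{tail}
P(|W_j|\ge x)\le2e^{-cx^2},\qquad x\ge0.
\end{equation}

The next three lemmas are proved in the Appendix. Put
$$\beta=\frac3{\sqrt{10}},\qquad\kappa=\frac{\sqrt{10}}{42},\qquad \Pi(z)=\beta z_1^2(z_2+z_3)+\kappa(z_2^3+z_3^3).$$

\begin{Lem}
There are holomorphic functions $\Lambda,\Lambda_0$, not depending on $n$, such that
$$K_n(z)=n\Lambda(z)+\Lambda_0(z)+O(1/n)$$
uniformly on a fixed ball around $0\in\mathbb C^3$. Both are real at real points and are $O(|z|^2)$.
\end{Lem}

\begin{Lem}
The function $\Lambda$ is even in $z_1$ and symmetric in $(z_2,z_3)$. Moreover,
\begin{itemize}
\item[(a)] $\Lambda(0,z_2,z_3)=\Lambda(0,z_2,0)+\Lambda(0,0,z_3)$;
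\item[(b)] $\Lambda(z)=(z_1^2+z_2^2+z_3^2)/2+\Pi(z)+O(|z|^4)$.
\end{itemize}
\end{Lem}

\begin{Lem}
Let $\|x\|$ denote the distance from a real number $x$ to $\mathbb Z$.
\begin{itemize}
\item[(a)] If $\chi$ is $(-1)^B$, $(-1)^{B'}$ or $(-1)^{B+B'}$, then $|\langle\chi\rangle_{z\cdot T}|\le C/n$ on a fixed ball around $0\in\mathbb C^3$.
\item[(b)] For every $\eta>0$ there are $c,C>0$ such that
$$|E\exp\{z\cdot T+2\pi\ii\,\theta\cdot(A,B,B')\}|\le Ce^{-cn}$$
whenever $z,\theta\in\mathbb R^3$, $|z|\le c$ and $n^2\|\theta_1\|+n\|2\theta_2\|+n\|2\theta_3\|\ge\eta$.
\end{itemize}
\end{Lem}

The Hessian $\Lambda''(0)$ is the identity. So for small real $v$, the equation $\nabla\Lambda(z)=v$ has a real analytic solution $z=z(v)$ near zero. Define
$$\Gamma(v)=z(v)\cdot v-\Lambda(z(v)),\qquad J(v)=\Lambda_0(z(v))-\tfrac12\log\det\Lambda''(z(v)).$$
These functions do not depend on $n$. With $\Delta$ denoting the Laplacian, Lemma 3 gives
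\begin{equation}\label{taylor}
\Gamma(v)=|v|^2/2-\Pi(v)+O(|v|^4),\qquad J(v)=-\tfrac12\Delta\Pi(v)+O(|v|^2).
\end{equation}
We can now prove our main theorem.

\begin{Thm}
If $X$ and $Y$ are independent, there is $\delta>0$ such that, uniformly over $v\in\mathcal L_n$ with $|v|\le\delta$,
$$P\big\{(S_n,\gamma\xi_n,\gamma\xi_n')=v\big\}=h_1h_2h_3\Big(\frac n{2\pi}\Big)^{3/2}e^{-n\Gamma(v)+J(v)}\Big\{1+O\Big(\frac1n\Big)\Big\}.$$
The same holds for every subvector of $V$, with its own dimension and meshes, and with $\Gamma,J$ formed from the restrictions of $\Lambda,\Lambda_0$ to its coordinates.
\end{Thm}
\begin{proof}
Choose $r>0$ so that Lemmas 2 and 4(a) hold on the ball of radius $2r$, and
\begin{equation}\label{concave}
\operatorname{Re}\Lambda(z+\ii y)\le\Lambda(z)-|y|^2/4\qquad\text{for real }|z|,|y|\le r.
\end{equation}
Choose $\delta$ so that $z=z(v)$ satisfies $|z|\le r$ and the condition of Lemma 4(b) with $\eta=r$. Fourier inversion on the torus with periods $2\pi/(nh_j)$ gives
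$$P(V=v)=\frac{n^3h_1h_2h_3}{(2\pi)^3}\int Ee^{(z+\ii y)\cdot(T-nv)}\,dy.$$
We split the torus into four balls of radius $r$ and their complement. The centers of the balls have $y_1=0$ and $y_2,y_3\in\{0,\pi/(nh_2)\}$.

On the ball around zero, put $y=t/\sqrt n$. For $|t|\le n^{1/7}$, Lemma 2 shows that the integrand is
$$e^{-n\Gamma(v)+\Lambda_0(z)}e^{-t^\top\Lambda''(z)t/2}\big\{1+n^{-1/2}q_z(t)+O((1+|t|^6)/n)\big\},$$
where $q_z$ is an odd polynomial. Larger $t$ are negligible by \eqref{concave}. The integral over this ball is therefore $(2\pi/n)^{3/2}e^{-n\Gamma(v)+J(v)}\{1+O(1/n)\}$.

Moving to one of the other centers inserts a sign $\chi$ into the expectation, up to a constant of modulus one. By Lemma 4(a) and \eqref{concave}, each of these balls contributes $O(n^{-5/2}e^{-n\Gamma(v)})$.

On the complement, Lemma 4(b) applies with $\theta=n(h_1y_1,-h_2y_2,-h_3y_3)/(2\pi)$. Indeed, $n^2\|\theta_1\|+n\|2\theta_2\|+n\|2\theta_3\|$ is at least the distance from $y$ to the nearest center. The torus has volume $O(n^4)$, and $z\cdot v\ge\Gamma(v)$ because $\Lambda(z)\ge0$. So the complement contributes $O(n^4e^{-cn}e^{-n\Gamma(v)})$.

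For a subvector, set the other coordinates of $z$ and $y$ to zero in this argument.
\end{proof}

Let $\Gamma_j$ denote the function $\Gamma$ for the single coordinate $V_j$. By Lemma 3, $\Gamma_2=\Gamma_3$ and $\Gamma(0,v_2,v_3)=\Gamma_2(v_2)+\Gamma_2(v_3)$. Inserting \eqref{taylor} into Theorem 1 gives, for $w\in\sqrt n\mathcal L_n$ with $|w|\le n^{1/7}$,
\begin{equation}\label{edge}
\frac{P(W=w)}{n^{3/2}h_1h_2h_3\,\phi(w)}=1+\frac1{\sqrt n}\sum_{j=2}^3\big\{\beta(w_1^2-1)w_j+\kappa(w_j^3-3w_j)\big\}+O\Big(\frac{1+|w|^6}n\Big).
\end{equation}
For a subvector, one omits each $\beta$-term or $\kappa$-term that involves an absent coordinate. Summing \eqref{edge} and using \eqref{tail} recovers Theorem 1 of \cite{zhang} and Theorem 1 of \cite{zhangext}.

\begin{Rem}
The error in Theorem 1 is not $o(1/n)$. Since $B\equiv\sigma(1)+\sigma(n)\pmod2$, the mean $E(-1)^B$ is $-1/n$ for odd $n$ and $-1/(n-1)$ for even $n$. The corresponding alternating sum of the smooth main term is only $O(\sqrt n\,h_2)=O(n^{-3/2})$.
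\end{Rem}

\section{Chatterjee's and Spearman's correlations: how independent are they?}
We first measure the dependence over all events. Let $d(\cdot)$ be the total variation distance between the joint law of the listed variables and the product of their marginal laws.

\begin{Thm}
If $X$ and $Y$ are independent, then
$$d(S_n,\xi_n)=\frac6{\pi\sqrt{10en}}+O\Big(\frac1n\Big),\qquad d(S_n,\xi_n,\xi_n')=\frac6{\pi\sqrt{5en}}+O\Big(\frac1n\Big),\qquad d(\xi_n,\xi_n')=O\Big(\frac1n\Big).$$
The mutual information of $S_n$ and $\xi_n$ is $9/(10n)+O(n^{-3/2})$.
\end{Thm}
\begin{proof}
Let $\ell$ be the ratio of the joint mass function of $W$ to the product of its marginals. By \eqref{edge}, for $|w|\le n^{1/7}$,
$$\ell(w)=1+\beta n^{-1/2}(w_1^2-1)(w_2+w_3)+O((1+|w|^6)/n).$$
For $(S_n,\xi_n)$ we omit $w_3$, and for $(\xi_n,\xi_n')$ the term of order $n^{-1/2}$ is absent. By \eqref{tail}, both laws give mass $O(\exp(-cn^{2/7}))$ to the remaining points.

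The distance is the mean of $|\ell-1|/2$ under the product law. The meshes of $W$ are $O(n^{-3/2})$, so the sums may be replaced by Gaussian integrals. The constants follow from $E|Z^2-1|=4\phi(1)$ and $E|Z|=\sqrt{2/\pi}$ for $Z\sim N(0,1)$.

The mutual information is the mean of $\ell\log\ell-\ell+1$ under the product law of the pair. In the central region this function is $(\ell-1)^2/2+O(|\ell-1|^3)$, which contributes $\beta^2/n+O(n^{-3/2})$. The rest is negligible because $\ell\le n!$.
\end{proof}

We turn to rare events. For $w_1,w_2,w_3\ge1$, put
$$\mathcal R(w)=\frac{P(W_1\ge w_1,W_2\ge w_2,W_3\ge w_3)}{\prod_{j=1}^3P(W_j\ge w_j)},\qquad\rho=\frac{w_1^2(w_2+w_3)}{\sqrt n}.$$
Recall that
$$\tau_n=\binom n2^{-1}\sum_{a<b}\operatorname{sgn}\{\sigma^{-1}(b)-\sigma^{-1}(a)\},\qquad Q_n=\frac1n\sum_i\operatorname{sgn}\big\{(i-\tfrac{n+1}2)(\sigma(i)-\tfrac{n+1}2)\big\}.$$

\begin{Thm}
If $X$ and $Y$ are independent, there is $\delta>0$ for which the following hold.
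\begin{itemize}
\item[(a)] If $\rho\le\delta$, then $\mathcal R(w)=1+O(\rho)$. This remains true with $3\tau_n/2$ or $Q_n$ in place of $S_n$.
\item[(b)] For $1\le w_2,w_3\le\delta\sqrt n$,
$$P(W_2\ge w_2,W_3\ge w_3)=P(W_2\ge w_2)P(W_3\ge w_3)\{1+O((w_2+w_3)/\sqrt n)\}.$$
\item[(c)] For $1\le x\le\delta\sqrt n$ and $j=1,2,3$,
$$P(W_j\ge x)=\bar\Phi(x)\exp\{x^2/2-n\Gamma_j(x/\sqrt n)\}\{1+O(x/\sqrt n)\}.$$
\item[(d)] Along any sequence with $|w|=o(\sqrt n)$, we have $\mathcal R(w)\to1$ if and only if $\rho\to0$.
\end{itemize}
Parts (a) and (d) also hold for the pair $(W_1,W_2)$, with $\rho=w_1^2w_2/\sqrt n$.
\end{Thm}
\begin{proof}
(a) Lemma 1 gives $K_n=O(n)$ on a fixed complex ball for all three choices of the first coordinate. For $nQ_n$, the argument after that lemma applies unchanged. The statistic $n\tau_n$ is a sum of $O(n^2)$ terms of size $O(1/n)$ and depth two, and an exchange affects only $O(n)$ of them. So the same norm bounds hold for it. In each case $\operatorname{Var}T_j=n+O(1)$; the exact variances are listed in \cite{zhangext}.

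Reversing the positions changes the sign of $T_1$ and fixes $T_2,T_3$, so $K_n$ is even in $z_1$. Let $e_j$ be the coordinate vectors and put $D_n(z)=K_n(z)-\sum_jK_n(z_je_j)$. This function vanishes on the axes, and $D_n(0,z_2,z_3)=O(1)$ by Lemmas 2 and 3(a). On a smaller ball it therefore has the form
\begin{equation}\label{D}
D_n(z)=nz_1^2(z_2G_2+z_3G_3)+z_2z_3G_1,
\end{equation}
with holomorphic functions $G_j$ bounded uniformly in $n$.

Note that $|w|\le2\rho\sqrt n$. Let $z_j>0$ solve $\partial_jK_n(z_je_j)=\sqrt n\,w_j$. Then $\lambda_j=\sqrt n\,z_j=w_j\{1+O(w_j/\sqrt n)\}$. With $f_j(x)=e^{-\lambda_jx}\one\{x\ge0\}$ and $f(x)=\prod_jf_j(x_j)$, we have
\begin{equation}\label{tilt}
P(W_j\ge w_j\text{ for all }j)=e^{K_n(z)-\lambda\cdot w}\langle f(W-w)\rangle_{z\cdot T}.
\end{equation}
Under the tilted law, $W-w$ has mean $\nabla D_n(z)/\sqrt n=O(\rho)$, and its covariance differs from the identity by $O(\rho)$. Take $L=c\sqrt n$ with $c$ small. On $[-L,L]^3$, the characteristic function $\psi$ of $W-w$ under this law satisfies
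$$\log\psi(t)=-|t|^2/2+O(\rho|t|+\rho|t|^2+|t|^3/\sqrt n).$$
For small $\delta$ this gives $|\psi(t)-e^{-|t|^2/2}|\le C\rho(1+|t|^3)e^{-|t|^2/4}$. Hence, if $g$ is continuous and integrable with Fourier transform supported in $[-L,L]^3$, then
\begin{equation}\label{band}
\Big|\langle g(W-w)\rangle_{z\cdot T}-\int g\phi\Big|\le C\rho\|g\|_1.
\end{equation}

Selberg's functions \cite{vaaler} are continuous integrable functions $s^-\le\one_{[0,u]}\le s^+$, with Fourier transforms supported in $[-L,L]$ and $\int(s^+-s^-)=4\pi/L$. They are uniformly bounded and depend continuously on $u$. Averaging them against $\lambda_je^{-\lambda_ju}du$ gives $f_j^-\le f_j\le f_j^+$ with the same Fourier support and the same integrated gap. Put
$$g^+=\prod_jf_j^+,\qquad g^-=g^+-\sum_j(f_j^+-f_j^-)\prod_{l\ne j}f_l^+.$$
Then $g^-\le f\le g^+$, $\|g^\pm\|_1\le C/\prod\lambda_j$, and $\|g^+-g^-\|_1\le C\rho/\prod\lambda_j$. Also $\int f\phi=\prod e^{\lambda_j^2/2}\bar\Phi(\lambda_j)\ge c/\prod\lambda_j$. By \eqref{band}, the probability in \eqref{tilt} equals
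\begin{equation}\label{orthant}
e^{K_n(z)-\lambda\cdot w}\Big\{\prod_je^{\lambda_j^2/2}\bar\Phi(\lambda_j)\Big\}\{1+O(\rho)\}.
\end{equation}
The same argument applies to each single coordinate, with $w_j/\sqrt n$ in place of $\rho$. Division gives $\mathcal R(w)=e^{D_n(z)}\{1+O(\rho)\}$, and $D_n(z)=O(\rho)$ by \eqref{D}.

(b) Repeat the argument with $z_1=0$ and with $(w_2+w_3)/\sqrt n$ in place of $\rho$.

(c) Use the one-dimensional form of \eqref{orthant}. Its first exponent is the minimum of $K_n(te_j)-\sqrt n\,xt$ over small real $t$, while $-n\Gamma_j(x/\sqrt n)$ is the minimum of $n\Lambda(te_j)-\sqrt n\,xt$. Both minimizers are $O(x/\sqrt n)$, and $K_n(z)-n\Lambda(z)=O(|z|^2)$. So the minima differ by $O(x^2/n)$. Replacing $\lambda_j$ by $x$ in $e^{\lambda_j^2/2}\bar\Phi(\lambda_j)$ costs a factor $1+O(x/\sqrt n)$.

(d) Sufficiency is part (a). For necessity, put $x_j=w_j/\sqrt n$ and choose $\epsilon=\epsilon_n\to0$ with $\max_jx_j=o(\epsilon)$. By (c) and \eqref{tail}, $P(V_j>\epsilon)=o(P(V_j\ge x_j))$. For $|v|\le4\epsilon$ we have $J(v)=o(1)$, and $n\Gamma$ varies by $O(1/n)$ over a lattice cell. Theorem 1 thus gives, for $j=2,3$,
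$$P(V_j\ge x_j)\sim\Psi(x_j),\qquad\text{where }\Psi(x)=\sqrt{\frac n{2\pi}}\int_x^\epsilon e^{-n\Gamma_2(u)}du.$$

For small $s$, solve $\partial_1\Lambda(\zeta,0,0)=s$ and set
$$m(s)=(\partial_2\Lambda,\partial_3\Lambda)(\zeta,0,0)=\beta s^2(1,1)+O(s^4).$$
The analytic function $F(s,u)=\Gamma(s,m(s)+u)-\Gamma_1(s)$, $u\in\mathbb R^2$, is even in $s$. It vanishes at $u=0$ together with its $u$-gradient. Hence $F(s,u)=F(0,u)+O(s^2|u|^2)\le(1+Cs^2)F(0,u)$. Convexity of $F(0,\cdot)$ then gives
$$F\big(s,u/(1+Cs^2)\big)\le F(0,u)=\Gamma_2(u_2)+\Gamma_2(u_3).$$
Uniformly over lattice values $s\in[x_1,\epsilon]$, Theorem 1 shows that
$$P(V_2\ge x_2,V_3\ge x_3\mid V_1=s)\ge(1-o(1))\frac n{2\pi}\int_{[x_2,2\epsilon]\times[x_3,2\epsilon]}e^{-nF(s,t-m(s))}dt.$$
Substitute $t=m(s)+u/(1+Cs^2)$, so that $t_j=u_j+(\beta+o(1))s^2$. Put $b=x_1^2/2$. Since $\beta>1/2$, the new domain contains $[x_2-b,\epsilon]\times[x_3-b,\epsilon]$. It follows that
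$$\mathcal R(w)\ge(1-o(1))\prod_{j=2}^3\frac{\Psi(x_j-b)}{\Psi(x_j)}.$$
For $0<x<\epsilon$, convexity gives $\int_x^\epsilon e^{-n\Gamma_2}\le e^{-n\Gamma_2(x)}/(n\Gamma_2'(x))$. Also $\int_{x-b}^xe^{-n\Gamma_2}\ge\min(b,x)e^{-n\Gamma_2(x)}$. Each ratio in the product is therefore at least $1+\frac12\min(nx_jb,nx_j^2)$. Thus $\mathcal R(w)\ge(1-o(1))\{1+c\min(\rho,1)\}$, which proves necessity.

The proofs for $(W_1,W_2)$ are the same with the third coordinate removed.
\end{proof}

The proof shows why independence fails. Conditioning on $W_1=x$ shifts the mode of the approximating density of $W_2$ by about $\beta x^2/\sqrt n$. At level $y$, this matters once $x^2y$ is of order $\sqrt n$.

\section{P-values of the combined test}
The test of \cite{zhang} uses $I_n=\max\{|S_n|,\gamma\xi_n\}$. It approximates $p_n(x)=P(\sqrt nI_n\ge x)$ by $p_\infty(x)=1-\Phi(x)\{2\Phi(x)-1\}$. Zhang observed a positive bias in simulations and suggested Edgeworth or saddlepoint corrections. The next theorem provides both.

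\begin{Thm}
If $X$ and $Y$ are independent, then uniformly in $x\ge0$,
\begin{equation}\label{pval}
p_n(x)=p_\infty(x)+\frac{\phi(x)}{\sqrt n}\Big\{\frac{\sqrt{10}}{42}(x^2-1)(2\Phi(x)-1)-\frac6{\sqrt{10}}x\phi(x)\Big\}+O\Big(\frac1n\Big).
\end{equation}
If $x\to\infty$ and $x=o(\sqrt n)$, then
\begin{equation}\label{ptail}
p_n(x)\sim\bar\Phi(x)e^{x^2/2}\big\{2e^{-n\Gamma_1(x/\sqrt n)}+e^{-n\Gamma_2(x/\sqrt n)}\big\}.
\end{equation}
For $0\le x=o(\sqrt n)$, we have $p_n(x)/p_\infty(x)\to1$ if and only if $x=o(n^{1/6})$.
\end{Thm}
\begin{proof}
Sum the bivariate form of \eqref{edge} over $|w_1|<x$, $w_2<x$, and use \eqref{tail}. Formula \eqref{pval} follows from
$$\int_{-x}^x(u^2-1)\phi=-2x\phi(x),\qquad\int_{-\infty}^xu\phi=-\phi(x),\qquad\int_{-\infty}^x(u^3-3u)\phi=-(x^2-1)\phi(x).$$
For \eqref{ptail}, Chernoff's inequality at $z=(\pm x,x,0)/\sqrt n$ gives $P(|W_1|\ge x,W_2\ge x)\le e^{-(1+o(1))x^2}$. By Theorem 3(c), this is negligible compared with either marginal tail, and \eqref{ptail} follows.

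For the last claim, pass to subsequences. Bounded $x$ is covered by \eqref{pval}. If $x\to\infty$, then $p_\infty(x)\sim3\bar\Phi(x)$, and so
$$p_n(x)/p_\infty(x)\sim\tfrac23e^{O(x^4/n)}+\tfrac13e^{(\kappa+o(1))x^3/\sqrt n}.$$
This tends to one exactly when $x^3/\sqrt n\to0$.
\end{proof}

The correction in \eqref{pval} is negative for $0<x\le1$, and is about $-0.11/\sqrt n$ at $x=1$. This agrees in sign with the bias reported in \cite{zhang}. For large $x$ the correction is positive, so the normal approximation understates very small p-values.

\section{Discussion and conclusions}
We have determined the joint null probabilities of Spearman's correlation and both Chatterjee correlations with relative error $O(1/n)$. The leading dependence between $S_n$ and $\xi_n$ comes from a single mixed third cumulant. It fixes the total variation distance, the mutual information and the range of tail independence. Between $\xi_n$ and $\xi_n'$, no mixed cumulant contributes to $\Lambda$.

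Some questions remain. We have not estimated $\delta$, and we make no claim about values of the coefficients far from zero. For $\tau_n$ and $Q_n$ we proved only Theorem 3(a). A local theorem for $\tau_n$ would need a replacement for Lemma 4(b), because disjoint exchanges do not act additively on inversions. Finally, all results here assume that $X$ and $Y$ are independent.

\section{Appendix: Proofs of Lemmas 2--4}
We first record an algebraic property of the moments. Rationality statements like part (a) are known for wide classes of permutation statistics \cite{hamaker}.

\begin{Lem}
Let $G$ be a monomial of degree at most $r$ in $A,B,B'$.
\begin{itemize}
\item[(a)] For $n>2r$, $(n)_{2r}EG$ is a polynomial in $n$.
\item[(b)] Fix $n$ and a matching $M$ that does not use position $1$. Consider an interval in $[n]$ whose points are at distance more than $2r+1$ from $0$, $n+1$ and the values used by $M$. On this interval, $a\mapsto E[G\one_M\one\{\sigma(1)=a\}]$ is a polynomial of degree at most $3r$.
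\end{itemize}
\end{Lem}
\begin{proof}
Sum a polynomial of degree $d$ in $(L,x_1,\dots,x_k,U)$ over the integers $L<x_1<\dots<x_k<U$, with some of the $k+1$ gaps required to equal one. For $U-L>k+1$, the result is a polynomial in $(L,U)$ of degree at most $d+k$. To see this, write the $f$ unrestricted gaps as $1+g_l$ and use
$$\sum_{g_1+\dots+g_f=N}\prod_l\binom{g_l}{m_l}=\binom{N+f-1}{\sum_lm_l+f-1},\qquad N=U-L-k-1.$$
If $f=0$, the sum is empty.

Now write $A=\sum_{i,b}ib\,\one\{\sigma(i)=b\}$ and $B=\sum_{i,b,b'}|b-b'|\one\{\sigma(i)=b,\sigma(i+1)=b'\}$, and similarly for $B'$. Each term in the expansion of $G$ names at most $2r$ pairs. In case (b), append the pairs of $M$ and $(1,a)$. Group the terms by the equalities and order relations among the named positions and among the named values.

Within a group, the indicator has expectation zero or $1/(n)_k$, where $k$ is the number of distinct pairs. The weight is a polynomial in the positions times a polynomial in the values, each of degree at most $r$. The remaining constraints require certain gaps to equal one. So the sum factors into a sum over positions and a sum over values.

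For (a), apply the first paragraph to both sums with $L=0$ and $U=n+1$. For (b), the sum over positions does not depend on $a$. Split the values at $0$, $n+1$, $a$ and the values of $M$, and apply the first paragraph to the two intervals adjacent to $a$. The other ranges of summation do not depend on $a$. The resulting degree is at most $r+2r$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
We apply the polynomial method of Chen, Garza-Vargas, Tropp \& van Handel \cite{cgtv} to the cumulants. Write $K_n(z)/n=\sum_\alpha c_\alpha(n)z^\alpha$, where $r=|\alpha|\ge2$. Cauchy's inequality gives $|c_\alpha(n)|\le C^r$ for all $n\ge2$.

A cumulant of order $r$ is a linear combination of products of at most $r$ moments, of total order $r$. By Lemma 5(a), $c_\alpha(n)$ is therefore a rational function of $n>2r$ with denominator $n(n^2-1)^r\{(n)_{2r}\}^r$. This denominator has degree $q=2r^2+2r+1$. The numerator has degree at most $q$, since $c_\alpha(n)$ is bounded. Hence $c_\alpha(n)=f(1/n)$, where
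$$f=p/g,\qquad\deg p\le q,\qquad g(x)=\prod_{l=1}^q(1-b_lx),\qquad|b_l|\le2r.$$

Let $N=8q^2$. On the complex disc $|x|\le2/N$ we have $1/2\le|g|\le2$. Thus $|p(1/n)|\le2C^r$ for $n\ge N$. On $[0,1/N]$, the Markov inequality for polynomials gives
$$\max|p'|\le2q^2N\max|p|=\tfrac14N^2\max|p|.$$
Every point of this interval is within $N^{-2}$ of some $1/n$ with $n\ge N$. So $\max|p|\le2C^r+\frac14\max|p|$, and $\max|p|\le3C^r$.

Apply Markov's inequality to $p$ and $p'$, and Cauchy's inequality to $1/g$. Since $N$ is polynomial in $r$, we obtain $|f|,|f'|,|f''|\le C_1^r$ on $[0,1/N]$, with $C_1$ independent of $\alpha$. Taylor's formula gives
$$|c_\alpha(n)-f(0)-f'(0)/n|\le C_1^r/n^2,\qquad n\ge N.$$
For $n<N$, the left side is at most $(C^r+2C_1^r)N^2/n^2$. It is thus at most $C_2^r/n^2$ for all $n\ge2$. Take $f(0)$ and $f'(0)$ as the coefficients of $z^\alpha$ in $\Lambda$ and $\Lambda_0$, and sum over $\alpha$ on a small ball.
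\end{proof}

\begin{proof}[Proof of Lemma 3]
The symmetries follow by reversing and by inverting $\sigma$.

(a) Fix $k$, and let $n=km\to\infty$ with $m$ divisible by $k$. Cut $[n]$ into $k$ consecutive blocks of length $m$. Define words $x,y\in[k]^n$ by $x_i=\lceil\sigma(i)/m\rceil$ and $y_a=\lceil\sigma^{-1}(a)/m\rceil$. With $g(b,b')=\gamma(1-3|b-b'|/k)$, we have $|g|\le4$ and
$$T_2=\sum_{i<n}g(x_i,x_{i+1})+O(n/k).$$
The same holds for $T_3$ and $y$.

For real $t$, Sinkhorn's theorem \cite{sinkhorn} gives positive numbers $d_b$ such that $\ell_t(b,b')=d_bd_{b'}e^{tg(b,b')}$ has all row averages equal to one. If $\bar d$ is the average of the $d_b$, then $d_b\bar d$, and hence $\bar d^2$, lie between $e^{-4|t|}$ and $e^{4|t|}$. So $|\log\ell_t|\le16|t|$. We take $|t|$ small enough, independently of $k$, that $|\ell_t-1|\le1/8$.

Put $L_t(x)=\prod_{i<n}\ell_t(x_i,x_{i+1})$ and $a_k(t)=-\frac2k\sum_b\log d_b$, so $a_k(0)=0$. Every letter occurs $m$ times in $x$, and therefore
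$$e^{tT_2}=L_t(x)\exp\{na_k(t)+O(n/k)\}.$$
We claim that, for small real $s,t$ and fixed $k$,
\begin{equation}\label{claim}
E[L_s(x)L_t(y)]=e^{o(n)}.
\end{equation}
This gives $\Lambda(0,s,t)=a_k(s)+a_k(t)+O(1/k)$. Letting $k\to\infty$ proves (a) for small real arguments, and analytic continuation proves it in general.

To prove \eqref{claim}, let $N_{bb'}$ count the positions in block $b$ whose value is in block $b'$. Each pair $(x,y)$ compatible with the table $N$ arises from exactly $\prod N_{bb'}!$ permutations. So, given $N$, the two words are independent. The blocks of $x$ are independent and uniform, with letter counts given by the rows of $N$. The same holds for $y$ with the columns. Writing $\psi_t(N)=E[L_t(x)\mid N]$, we get
\begin{equation}\label{table}
E[L_s(x)L_t(y)]=\sum_NP(N)\psi_s(N)\psi_t(N^\top).
\end{equation}

For the upper bound, let $\mu_b=N_{b\cdot}/m$, and let $\delta_b$ be its $\ell^1$ distance from the uniform law. Stirling's formula and Pinsker's inequality give
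$$P(N)\le\exp\Big\{o(n)-\frac m2\sum_b\delta_b^2\Big\}.$$
Let $\mathcal K$ be the self-adjoint operator on $L^2(\mu_b)$ with kernel $\ell_t$. The kernel $\ell_t-1$ is bounded by $1/8$ and has zero uniform row and column averages. So, for real $f=\alpha+f_0$ with $\alpha$ constant and $f_0\perp1$,
$$|(f,\mathcal Kf)|\le\alpha^2(1+\delta_b^2/8)+|\alpha|\delta_b\|f_0\|_2/4+\|f_0\|_2^2/8\le(1+\delta_b^2/4)\|f\|_2^2.$$
Block $b$ of $x$ is an i.i.d.\ sample from $\mu_b$, conditioned on an event of probability at least $(m+1)^{-k}$. Removing this conditioning and the $k-1$ factors between blocks gives
$$\psi_t(N)\le e^{o(n)}\prod_b(1+\delta_b^2/4)^{m-1}\le e^{o(n)}P(N)^{-1/2},$$
uniformly in $N$. There are polynomially many tables, and $P(N)=P(N^\top)$. Hence \eqref{table} is at most $e^{o(n)}$.

For the lower bound, keep only the constant table $N^0$, which has probability $e^{-o(n)}$. On $[k]^n$, the function $k^{-n}L_t$ is the law of a Markov chain with positive transitions and uniform stationary law. By the law of large numbers, with probability tending to one its path can be given the table $N^0$ by changing $o(n)$ letters. This operation is at most $e^{o(n)}$-to-one and changes path probabilities by factors $e^{o(n)}$. So the chain has table $N^0$ with probability $e^{-o(n)}$. That probability is at most $\psi_t(N^0)$, which proves \eqref{claim}.

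(b) By (a) and symmetry, it is enough to expand $\Lambda(z_1,z_2,0)$. Put $r_a=3\sum_b|a-b|/n$ and
$$\nu_a=\frac1{n-2}\Big(r_a-\frac{\sum_br_b}{2n-2}\Big),\qquad g_n(a,b)=-\frac{3|a-b|}n+\nu_a+\nu_b.$$
Then $\sum_{b\ne a}g_n(a,b)=0$. Also $g_n(a,b)=g_\infty(a/n,b/n)+O(1/n)$, where $g_\infty$ is symmetric and $g_\infty(u,v)=3u^2+3(1-v)^2-1$ for $u\le v$. Integration over the unit square gives
$$\iint g_\infty^2=\frac25,\qquad\iint g_\infty^3=\frac4{35},\qquad\iint g_\infty(u,v)(u-\tfrac12)(v-\tfrac12)=\frac1{20}.$$
Let $U=\sum_{i=1}^ng_n(\sigma(i),\sigma(i+1))$, with $\sigma(n+1)=\sigma(1)$. Both $U$ and $n\xi_n$ are centered, and each differs from $-3B/n$ by a constant plus $O(1)$. Hence $U=n\xi_n+O(1)$.

By Lemma 1, the functions $n^{-1}\log Ee^{z_1T_1+z_2\gamma U}$ are holomorphic and uniformly bounded near zero. They converge to $\Lambda(z_1,z_2,0)$ at real points. By Montel's theorem their derivatives also converge, so we may compute with $U$.

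Expand $U^2$ and $U^3$ into products indexed by edges of the $n$-cycle. If a position occurs in only one factor, averaging over its value gives $O(1/n)$. If both positions of a factor occur in no other factor, averaging replaces that factor by
$$\sum_{a\ne b\in F}g_n(a,b)\big/(n-|F|)_2=O(n^{-2}),$$
where $F$ is the set of values in the other factors. Thus the $O(n)$ connected terms whose edges are not all equal are each $O(1/n)$. The $O(n^2)$ terms with two components are each $O(n^{-2})$. For three disjoint edges, the second rule leaves products in which some position still occurs only once, so these terms are $O(n^{-3})$. Therefore
$$EU^2=2n/5+O(1),\qquad EU^3=4n/35+O(1).$$

Finally, $T_1=\sum_is_is_{\sigma(i)}$ with $s_i=\{i-(n+1)/2\}\sqrt{12/(n^2-1)}$, and $ET_1^2=n^2/(n-1)$. Given $\sigma(i)=a$ and $\sigma(j)=b$, the mean and variance of $T_1$ are
$$s_is_a+s_js_b+\frac{(s_i+s_j)(s_a+s_b)}{n-2}\quad\text{and}\quad\frac{q_{ij}q_{ab}}{n-3},\qquad q_{ab}=n-s_a^2-s_b^2-\frac{(s_a+s_b)^2}{n-2}.$$
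The conditional second moment is thus $\{2s_is_j+O(1/n)\}s_as_b$ plus a function of $a$ and a function of $b$. The last two vanish when summed against $g_n(a,b)$. Since $\sum_is_is_{i+1}=n+O(1)$, we obtain $E[T_1^2U]/n\to2\cdot12/20=6/5$. The cubic coefficients are $\frac12\cdot\frac65\gamma=\beta$ and $\frac16\cdot\frac4{35}\gamma^3=\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma 4]
(a) By inverting $\sigma$, it suffices to treat $(-1)^B$ and $(-1)^{B+B'}$. Modulo two, $B\equiv\sigma(1)+\sigma(n)$ and $B'\equiv\sigma^{-1}(1)+\sigma^{-1}(n)$. Query $\sigma(n)$, $\sigma^{-1}(1)$ and $\sigma^{-1}(n)$. On the event given by an answer set $M$, we have $\chi=\pm(-1)^{\sigma(1)}$ with a fixed sign. The sets $M$ that use position $1$ have total probability $2/n$, so they contribute at most $16/n$ by Lemma 1.

For any other $M$ and small $z$, expand
$$\langle\one_M\one\{\sigma(1)=a\}\rangle_{\zeta z\cdot T}=\sum_{r\ge0}c_r(a)\zeta^r,\qquad|\zeta|\le2.$$
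Lemma 1 and Cauchy's inequality give $|c_r(a)|\le C2^{-r}p(M)/n$. Moreover, $c_r(a)$ is a linear combination of the moments in Lemma 5(b), with coefficients not depending on $a$. Hence $[n]$ splits into $O(r+1)$ intervals on which the real and imaginary parts of $c_r$ are monotone. An alternating sum of a monotone sequence is at most three times its largest absolute value. Therefore
$$\Big|\sum_a(-1)^ac_r(a)\Big|\le C(r+1)2^{-r}p(M)/n.$$
Summing over $r$ and $M$ proves (a).

(b) We find order $n$ exchanges that act additively on $(A,B,B')$, and average over them. Conditioning so that only independent two-point choices remain is a standard way to bound characteristic functions.

\emph{Step 1: one exchange.} For $\omega=(i,j,a,b,a_\pm,b_\pm,i_\pm,j_\pm)\in[n]^{12}$, define $D(\omega)$ by
\begin{align*}
D_1&=(i-j)(b-a),\\
D_2&=\sum_\pm\big(|b-a_\pm|-|a-a_\pm|+|a-b_\pm|-|b-b_\pm|\big),\\
D_3&=\sum_\pm\big(|j-i_\pm|-|i-i_\pm|+|i-j_\pm|-|j-j_\pm|\big).
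\end{align*}
The integers $D_2,D_3$ are even and at most $4n$ in absolute value. Let $G=E\|\theta\cdot D(\omega)\|$ for uniform $\omega$. We show that $G$ is bounded below.

If $U$ is uniform on $L\ge2$ consecutive integers, then for real $\alpha,t$ and $s\ge1$,
\begin{equation}\label{lin}
E\min(1,s\|\alpha U+t\|)\ge\tfrac1{16}\min(1,sL\|\alpha\|).
\end{equation}
Indeed, assume $0<\alpha\le1/2$ and take $l=\min(\lfloor L/2\rfloor,\lfloor1/(2\alpha)\rfloor)$. Then $\|l\alpha\|\ge\min(L\alpha/3,1/4)$. The function $\min(1,s\|\cdot\|)$ is even and subadditive. Applying the triangle inequality to the at least $L/2$ pairs $(u,u+l)$ proves \eqref{lin}.

The event $\{b-a\ge n/2,\ a\le a_-\le b\}$ has probability bounded below. On this event, with all variables except $a_-$ fixed, $\theta\cdot D$ is a constant minus $2\theta_2a_-$. So \eqref{lin} gives $G\ge c\min(1,n\|2\theta_2\|)$. In the same way, $G\ge c\min(1,n\|2\theta_3\|)$. Next apply \eqref{lin} to $\theta_1D_1$, first in $b$ with $s=1$ and then in $i$ with $s=n$. This gives
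$$G\ge c\min(1,n^2\|\theta_1\|)-2n\|2\theta_2\|-2n\|2\theta_3\|.$$
Together, the three bounds imply $G\ge2g$ for some $g=g(\eta)>0$. Since $\|\cdot\|\le1/2$, it follows that $P(\|\theta\cdot D\|\ge g)\ge2g$.

\emph{Step 2: many exchanges.} Let $m=\lfloor\epsilon n\rfloor$. Draw independent uniform pairs $(i_k,j_k)\in[n]^2$, $k\le m$, independently of $\sigma$. Form $\omega_k$ from $(i,j)=(i_k,j_k)$ by setting
$$a=\sigma(i),\quad b=\sigma(j),\quad a_\pm=\sigma(i\pm1),\quad b_\pm=\sigma(j\pm1),\quad i_\pm=\sigma^{-1}(a\pm1),\quad j_\pm=\sigma^{-1}(b\pm1),$$
with arguments read modulo $n$.

Given $\omega_1,\dots,\omega_{k-1}$, the permutation is uniform subject to at most $10(k-1)$ revealed pairs. All but a fraction $C\epsilon$ of the elements of $[n]^{12}$ describe ten pairs with distinct unused positions and distinct unused values. Each such element has conditional probability at least $n^{-12}$. So the conditional law of $\omega_k$ is within $C\epsilon$ of uniform in total variation.

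Call $k$ \emph{good} if $\|\theta\cdot D(\omega_k)\|\ge g$. Call it \emph{free} if both of the following hold:
\begin{itemize}
\item $i_k,j_k$ lie in $[2,n-1]$ and differ by at least two from each other and from all $i_l,j_l$ with $l\ne k$;
\item the values $a_k,b_k$ satisfy the same conditions relative to the $a_l,b_l$.
\end{itemize}
Fix $\epsilon$ small in terms of $g$. Given the past, $k$ is good with probability at least $3g/2$. It violates the two conditions, restricted to $l<k$, with probability at most $g/8$. By Azuma's inequality, outside an event of probability $Ce^{-cn}$ there are at least $gm$ good indices and at most $gm/4$ such violations. Reversing the order of the pairs gives the same bound for violations with $l>k$. Thus, outside an event of probability $Ce^{-cn}$, at least $gm/2$ indices are both good and free.

\emph{Step 3: averaging.} Fix the pairs $(i_k,j_k)$. For free $k$, exchanging the values at $i_k$ and $j_k$ adds $D(\omega_k)$ to $(A,B,B')$ and reverses the sign of $D(\omega_k)$. It preserves the set of free indices and all the other $D(\omega_l)$ with $l$ free. These exchanges commute and partition the permutations into orbits. On each orbit, they are independent fair choices.

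We have $|T|\le Cn$, and each exchange changes $T$ by $O(1)$. The average of $\exp\{z\cdot T+2\pi\ii\,\theta\cdot(A,B,B')\}$ over an orbit therefore has modulus at most
$$e^{C|z|n}\prod_{k\text{ free}}\big\{|\cos(\pi\theta\cdot D(\omega_k))|+C|z|\big\}.$$
By Step 2, the full expectation has modulus at most
$$e^{C|z|n}\big\{(\cos\pi g+C|z|)^{gm/2}+Ce^{-cn}\big\}$$
for small $|z|$. This is exponentially small once $|z|$ is small enough in terms of $\eta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{chatterjee} Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2009--2022.
\bibitem{shi} Shi, H., Drton, M. \& Han, F. (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika} 109, 317--333.
\bibitem{zhang} Zhang, Q. (2023). On relationships between Chatterjee's and Spearman's correlation coefficients. arXiv:2302.10131.
\bibitem{zhangext} Zhang, Q. (2024). On the extensions of the Chatterjee-Spearman test. arXiv:2406.16859.
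\bibitem{schneller} Schneller, W. (1989). Edgeworth expansions for linear rank statistics. \emph{Ann. Statist.} 17, 1103--1123.
\bibitem{seoh} Seoh, M., Ralescu, S. S. \& Puri, M. L. (1985). Cram\'er type large deviations for generalized rank statistics. \emph{Ann. Probab.} 13, 115--125.
\bibitem{mukherjee} Mukherjee, S. (2013). Estimation in exponential families on permutations. arXiv:1307.0978.
\bibitem{pal} Pal, S. (2024). Limiting partition function for the Mallows model: a conjecture and partial evidence. arXiv:2406.18855.
\bibitem{tripathi} Tripathi, R. (2026). On the partition function of a class of Mallows model. arXiv:2605.03647.
\bibitem{chao} Chao, C.-C., Bai, Z. \& Liang, W.-Q. (1993). Asymptotic normality for oscillation of permutation. \emph{Probab. Engrg. Inform. Sci.} 7, 227--235.
\bibitem{lsx} Liu, S.-H., Shao, Q.-M. \& Xu, J.-Y. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
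\bibitem{barvinok} Barvinok, A. \& Sober\'on, P. (2014). Computing the partition function for graph homomorphisms with multiplicities. arXiv:1410.1842.
\bibitem{vaaler} Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\bibitem{hamaker} Hamaker, Z. \& Rhoades, B. (2022). Characters of local and regular permutation statistics. arXiv:2206.06567.
\bibitem{cgtv} Chen, C.-F., Garza-Vargas, J., Tropp, J. A. \& van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.
\bibitem{sinkhorn} Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35, 876--879.
\end{thebibliography}
\end{document}
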